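# LONG STEPS AND VANISHING STEPS IN THE HYBRID ITERATION METHOD FOR GENERALIZED EQUILIBRIUM PROBLEMS AND ASYMPTOTICALLY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Huang proved weak convergence of a hybrid iteration to a common solution of a generalized equilibrium problem and finitely many asymptotically nonexpansive fixed point problems in a Hilbert space. Their step sizes $r_n$ lie in a compact subinterval of $(0,2\alpha)$, where $\alpha$ is the constant of inverse-strong monotonicity. Keeping their summability conditions and their bounds on the Mann weights, we relax this restriction at both ends. For periodic parameters, convergence holds for all problems if and only if an explicit quadratic form is positive semidefinite and $r_n\not\equiv2\alpha$. With suitable weights and periods, this allows recurring steps that exceed $2\alpha$ by any factor. The steps may also tend to zero, provided that the bifunction is angle-bounded and $\sum r_n=\infty$, or that one mapping is semicompact and $\sum r_n^2=\infty$. Both divergence conditions are sharp. In contrast, no nonincreasing null sequence of steps works for all problems and all admissible weights.

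**Keywords** generalized equilibrium problem; asymptotically nonexpansive mapping; hybrid iteration method; step size; discrete Hardy inequality

**Mathematics Subject Classification** 47H05; 47H09; 47J25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given a bifunction $G:C\times C\to\mathbb R$ and an $\alpha$-inverse-strongly monotone mapping $A$, the generalized equilibrium problem asks for a point $x\in C$ with

$$\Phi(x,y):=G(x,y)+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

We write $GEP(G)$ for its solution set. Variational inequalities, convex minimization and saddle point problems are special cases [1,2]. We seek a solution of (1.1) that is also a common fixed point of mappings $T_1,\dots,T_N:C\to C$.

In 2008, Takahashi and Takahashi [3] treated one nonexpansive mapping by combining it with a forward step for $A$ and a resolvent step for $G$. In 2009, Ceng, Al-Homidan, Ansari and Yao [4] studied a Mann-type method for $A=0$ and a strict pseudo-contraction.

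In 2017, Shen and Huang [5] considered asymptotically nonexpansive mappings with constants $h_k$ and the scheme

$$\begin{cases}u_n\in C,\quad G(u_n,y)+\langle Ax_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm] v_n=T_{i(n)}^{k(n)}u_n,\\[1mm] x_{n+1}=\alpha_nx_n+(1-\alpha_n)\,[v_n-\lambda_n\mu f(v_n)].\end{cases}\tag{1.2}$$

Here $n=(k(n)-1)N+i(n)$ with $1\le i(n)\le N$, the mapping $f$ is Lipschitzian, and $\mu,r_n>0$. They proved weak convergence, and a criterion for strong convergence, under the conditions

(i) $0<\inf_n\alpha_n\le\sup_n\alpha_n<1$;

(ii) $\sum_k(h_k-1)<\infty$;

(iii) $\lambda_n\ge0$ and $\sum_n\lambda_n<\infty$;

together with $\lambda_n<1$, $1<h_n+\lambda_n\mu<2$ and

$$0<c\le r_n\le d<2\alpha.\tag{1.3}$$

Condition (1.3) is the customary one in this subject. The results we know that go beyond it concern other settings.

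For the proximal point method alone, Brézis and Lions [6] showed that $\sum r_n^2=\infty$ suffices. They also showed that $\sum r_n=\infty$ suffices for the demipositive operators of Bruck [7]. Splitting methods with vanishing steps generally yield convergence of averages, and convergence of the iterates under additional structure [8,9].

At the upper end, if all $T_i$ are the identity and $f=0$, then (1.2) is the relaxed forward-backward method. It admits constant steps below $4\alpha$ if the relaxation is small enough [10]. Occasional long steps are known to be admissible in gradient descent for convex functions [11,12]. Combettes and Madariaga [13] allow random relaxation parameters that obey the classical restriction only in expectation. These results do not cover (1.2), in which an arbitrary nonexpansive mapping may act between the forward-backward step and the averaging. Indeed, we shall see that every constant step $r\ge2\alpha$ fails for some problem.

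This paper replaces (1.3) by a condition that couples neighbouring steps. Put

$$\beta_n=1-\alpha_n,\qquad s_n=\frac{r_n}{\alpha},\qquad \omega_n=\frac{\alpha_n}{\beta_n},\qquad q_n=\beta_ns_n(2-s_n),$$

and, for finitely supported real sequences $\xi$,

$$Q(\xi)=\sum_{n\ge1}\big[\omega_n(\xi_{n+1}-\xi_n)^2+q_n\xi_n^2\big].$$

Our condition is the following inequality of Hardy type:

(iv) there are $\kappa>0$ and $n_0\ge1$ such that $Q(\xi)\ge\kappa\sum_nr_n\xi_n^2$ for every finitely supported $\xi$ that vanishes for $n\le n_0$.

It holds whenever $\limsup r_n<2\alpha$, but it also allows $q_n$ to be negative infinitely often. Assuming (i)–(iii) and the existence of a common solution, we prove the following.

- Under (iv) and $\sum r_n=\infty$, the iteration converges weakly if $G$ is angle-bounded, or if the sums of $r_n$ over runs of small steps are bounded (Theorem 3.1). Under (iv) and $\sum r_n^2=\infty$, it converges strongly if some $T_i$ is semicompact (Theorem 3.2). These theorems contain Theorems 3.1 and 3.2 of [5].
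- We determine exactly which periodic parameters give weak convergence for all problems, including the boundary cases (Theorem 3.3).
- For arbitrary steps bounded away from $0$ and $\infty$, (iv) is equivalent to a residual bound for the unperturbed nonexpansive iteration that is uniform over all problems (Theorem 3.4).
- The two divergence conditions cannot be weakened. Moreover, for every nonincreasing null sequence $\{r_n\}$, convergence fails for some linear problem and some weights satisfying (i) (Theorem 3.5). So the Brézis–Lions condition alone does not suffice for (1.2).

We use several classical devices: Opial's argument [14], Schu's passage from $T^k$ to $T$ [15], Minty's lemma, and Jacobi's factorization of a quadratic form by a positive solution.

## 2 Preliminaries

The bifunction $G$ is always assumed to satisfy:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$;

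(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Here $x,y,z$ range over $C$.

**Definition 2.1** (1) $T:C\to C$ is *asymptotically nonexpansive* if each $T^k$ is $h_k$-Lipschitzian, where $1\le h_k\to1$. Its fixed point set is $F(T)$.

(2) $T$ is *semicompact* if every bounded sequence $\{x_j\}\subset C$ with $x_j-Tx_j\to0$ has a strongly convergent subsequence.

(3) $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

(4) $G$ is *angle-bounded* if there is $\gamma\ge0$ such that

$$G(x,y)+G(y,z)+G(z,x)\le-\gamma\,[G(x,y)+G(y,x)]\quad\text{for all }x,y,z\in C.$$

Part (4) is the bifunction form of the notion used for operators by Brézis and Browder [16]. It covers $G=0$ and $G(x,y)=\varphi(y)-\varphi(x)$, and thus all variational inequalities and mixed variational inequalities governed by $A$.

Fix $\alpha>0$. A *problem* consists of:

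- $H$, $C$ and $G$ as above, and an $\alpha$-inverse-strongly monotone $A:H\to H$;
- any finite number of asymptotically nonexpansive mappings $T_1,\dots,T_N:C\to C$, with common constants $h_k$ satisfying (ii);
- a Lipschitzian $f:C\to H$, a number $\mu>0$, and $\{\lambda_n\}$ satisfying (iii);
- a starting point $x_1\in H$.

We put $F=\bigcap_iF(T_i)$ and always require $\Omega=F\cap GEP(G)\ne\emptyset$. Note that $\Phi$ also satisfies (A1)–(A4).

**Remark 2.1** The iterates of (1.2) can leave $C$, which is why $A$ is defined on $H$. No generality is lost. If $A$ is given only on $C$, extend the nonexpansive mapping $I-2\alpha A$ by Kirszbraun's theorem.

**Lemma 2.1** [1,2] *For $x\in H$ and $r>0$ there is exactly one $u\in C$ with $G(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Hence (1.2) is well defined.*

**Lemma 2.2** (see [17]) *Let nonnegative sequences satisfy $a_{n+1}+c_n\le(1+\delta_n)a_n+b_n$ with $\sum\delta_n<\infty$ and $\sum b_n<\infty$. Then $\{a_n\}$ converges, and consequently $\sum c_n<\infty$.*

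The next two lemmas are standard. We include their short proofs.

**Lemma 2.3** *If $T:C\to C$ is asymptotically nonexpansive, then $F(T)$ is closed and convex. If $x_j\rightharpoonup w$ and $x_j-Tx_j\to0$, then $Tw=w$.*

**Proof** In the second assertion, $x_j-T^kx_j\to0$ for each $k$. With $\rho=\limsup\|x_j-w\|$ we get

$$\rho^2+\|w-T^kw\|^2=\limsup_j\|x_j-T^kw\|^2\le h_k^2\rho^2.$$

If instead $w$ is the midpoint of fixed points $p,p'$, the parallelogram law gives $\|w-T^kw\|^2\le(h_k^2-1)\|p-p'\|^2/4$. In both cases $T^kw\to w$. Continuity of $T$ gives $Tw=w$ and the closedness of $F(T)$. ∎

**Lemma 2.4** *We have $GEP(G)=\{w\in C:\Phi(y,w)\le0\text{ for all }y\in C\}$. This set is closed and convex, and $A$ is constant on it.*

**Proof** One inclusion is (A2). For the other, let $y_t=w+t(y-w)$. Then $0=\Phi(y_t,y_t)\le t\Phi(y_t,y)$, and (A3) gives $\Phi(w,y)\ge0$. Closedness and convexity follow from (A4). For solutions $p,p'$ we have $0\le\Phi(p,p')+\Phi(p',p)\le-\alpha\|Ap-Ap'\|^2$. ∎

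For $p\in\Omega$ we use the notation

$$E_n=\|x_n-p\|^2,\qquad a_n=\alpha(Ax_n-Ap),\qquad b_n=x_n-p-a_n,\qquad g_n=\|a_n\|,$$

$$z_n=x_n-u_n-s_na_n,\qquad \phi_n=-G(u_n,p)+\langle Ap,u_n-p\rangle,\qquad \delta_n=h_{k(n)}-1+\lambda_n.$$

Then $\sum\delta_n<\infty$, and $g_n$ does not depend on $p$. Since $p$ solves (1.1),

$$\phi_n\ge-G(u_n,p)-G(p,u_n)\ge0.\tag{2.1}$$

Inverse-strong monotonicity gives $\langle a_n,b_n\rangle\ge0$ and $\langle a_{n+1}-a_n,b_{n+1}-b_n\rangle\ge0$. Therefore

$$g_n^2\le E_n,\qquad (g_{n+1}-g_n)^2+\|b_{n+1}-b_n\|^2\le\|x_{n+1}-x_n\|^2.\tag{2.2}$$

**Lemma 2.5** *Assume (i) and $\sup r_n<\infty$. Put $D_n=\|z_n\|^2+2r_n\phi_n+2s_n\langle a_n,b_n\rangle$, a sum of nonnegative terms. Then*

$$E_{n+1}+\omega_n\|x_{n+1}-x_n\|^2+q_ng_n^2+\beta_nD_n\le E_n+K\delta_n(1+E_n),\tag{2.3}$$

*where $K$ can be chosen uniformly for $p$ in a bounded subset of $\Omega$.*

**Proof** Taking $y=p$ in (1.2) gives $\langle u_n-p,z_n\rangle\ge r_n\phi_n$. Since $(u_n-p)+z_n=x_n-p-s_na_n$,

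$$\|u_n-p\|^2+\|z_n\|^2+2r_n\phi_n\le E_n-s_n(2-s_n)g_n^2-2s_n\langle a_n,b_n\rangle.$$

In particular $\|u_n-p\|^2\le(1+s_n^2)E_n$. Let $\tilde v_n=v_n-\lambda_n\mu f(v_n)$, and let $L$ be a Lipschitz constant of $f$. Then

$$\|\tilde v_n-p\|\le(1+\lambda_n\mu L)h_{k(n)}\|u_n-p\|+\lambda_n\mu\|f(p)\|,$$

so $\|\tilde v_n-p\|^2\le\|u_n-p\|^2+K\delta_n(1+E_n)$. Insert these estimates in the identity

$$E_{n+1}=\alpha_nE_n+\beta_n\|\tilde v_n-p\|^2-\omega_n\|x_{n+1}-x_n\|^2.\tag{2.4}$$

This gives (2.3). ∎

The last lemma is a converse to Lemma 2.5.

**Lemma 2.6** *Assume (i). Let $H=C=\mathbb R^2$, $G=0$, $\lambda_n\equiv0$ and $A(\xi,\zeta)=(\xi/\alpha,0)$, so that $GEP(G)=\{0\}\times\mathbb R$. Suppose that points $x_n=(\xi_n,\zeta_n)$ satisfy*

$$\|x_{n+1}\|^2+\omega_n\|x_{n+1}-x_n\|^2+q_n\xi_n^2\le\|x_n\|^2\qquad(1\le n\le N).\tag{2.5}$$

*Then there are nonexpansive $T_1,\dots,T_N$ with $T_i^2=T_i$ and $T_i0=0$ for which (1.2) produces $x_1,\dots,x_{N+1}$.*

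**Proof** Let $u_n=x_n-r_nAx_n$ and $v_n=x_n+(x_{n+1}-x_n)/\beta_n$. By identity (2.4) with $p=0$, condition (2.5) says precisely that $\|v_n\|\le\|u_n\|$. Put $T_nx=\min\{\|x\|,\|v_n\|\}\,v_n/\|v_n\|$, or $T_n=0$ if $v_n=0$. These mappings have the stated properties, and $T_nu_n=v_n$. ∎

## 3 Main Results

**Theorem 3.1** *Consider any problem, and let $\{x_n\}$, $\{u_n\}$ be generated by (1.2) with parameters satisfying* (i) *and* (iv).

(1) *The two sequences converge weakly to the same point of $\Omega$ if $\sum r_n=\infty$ and at least one of the following holds:*

(a) *$G$ is angle-bounded;*

(b) *there are $c,\tau>0$ such that $r_n+\dots+r_m\le\tau$ whenever $r_n,\dots,r_m$ are all less than $c$.*

(2) *They converge strongly to a point of $\Omega$ if and only if $\liminf_nd(x_n,\Omega)=0$.*

Condition (1.3) implies (iv), (b) and $\sum r_n=\infty$.

**Proof** The argument has six steps.

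**Step 1** *For each $p\in\Omega$, $\{E_n\}$ is bounded and $\sum r_ng_n^2<\infty$.*

Applying (iv) to a unit coordinate vector gives $\omega_{n-1}+\omega_n+q_n\ge0$ for $n>n_0$. Hence $\{r_n\}$ is bounded, and $|q_n|\le K_0r_n$ for some $K_0$. For the sequences $\xi$ in (iv) it follows that $\sum\omega_n(\xi_{n+1}-\xi_n)^2\le(1+K_0/\kappa)Q(\xi)$. So there is $\kappa_1\in(0,1)$ with

$$Q(\xi)\ge\kappa_1\sum_n\big[\omega_n(\xi_{n+1}-\xi_n)^2+r_n\xi_n^2\big].\tag{3.1}$$

By continuity this holds for all $\xi\in\ell^2$ that vanish for $n\le n_0$.

Let $n_1=n_0+1$ and $m>n_1$. Define $\xi_n=0$ for $n\le n_0$, $\xi_n=g_n$ for $n_1\le n\le m$, and $\xi_{n+1}=\alpha_n\xi_n$ for $n\ge m$. Since $q_n\le\beta_n$, for $n\ge m$ we have

$$\omega_n(\xi_{n+1}-\xi_n)^2+q_n\xi_n^2\le(\alpha_n\beta_n+\beta_n)\xi_n^2=\xi_n^2-\xi_{n+1}^2.$$

These terms therefore contribute at most $g_m^2$ to $Q(\xi)$. The term $n=m$ on the right of (3.1) is at least $\kappa_2g_m^2$, where $\kappa_2=\kappa_1\inf_n\alpha_n\beta_n\in(0,1)$. Thus

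$$\sum_{n=n_1}^{m-1}\big[\omega_n(g_{n+1}-g_n)^2+q_ng_n^2\big]\ge\kappa_1\sum_{n=n_1}^{m-1}r_ng_n^2-(1-\kappa_2)g_m^2-\omega_{n_0}g_{n_1}^2.$$

Summing (2.3) and using both parts of (2.2), we obtain

$$\kappa_2E_m+\kappa_1\sum_{n=n_1}^{m-1}r_ng_n^2\le(1+\omega_{n_0})E_{n_1}+K\sum_{n=n_1}^{m-1}\delta_n(1+E_n).\tag{3.2}$$

The right side $S_m$ satisfies $S_{m+1}\le(1+K\delta_m/\kappa_2)S_m+K\delta_m$. It is bounded by Lemma 2.2, and the claim follows.

**Step 2** *For each $p\in\Omega$, $\lim E_n$ exists, and*

$$\sum_n\big(\|x_{n+1}-x_n\|^2+\|x_n-u_n\|^2+r_n\phi_n\big)<\infty.\tag{3.3}$$

By Step 1, $\sum|q_n|g_n^2<\infty$. Move this term to the right of (2.3) and apply Lemma 2.2. Then use $\|x_n-u_n\|^2\le2D_n+2s_n^2g_n^2$.

**Step 3** *$u_n-T_lu_n\to0$ for each $l$. Hence all weak cluster points of $\{u_n\}$ lie in $F$.*

The sequences are bounded, $x_{n+1}-x_n\to0$ and $x_n-u_n\to0$. It follows that $u_n-v_n\to0$ and $u_{n+1}-u_n\to0$. Let $\bar h=\sup h_k$. Given $n$, choose $m\in[n,n+N)$ with $i(m)=l$, and put $k=k(m)$. Then

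$$\|u_n-T_l^ku_n\|\le(1+\bar h)\|u_n-u_m\|+\|u_m-v_m\|\to0.$$

Using $m+N$ in place of $m$ gives the same for $T_l^{k+1}$. Hence

$$\|u_n-T_lu_n\|\le\|u_n-T_l^{k+1}u_n\|+\bar h\|T_l^ku_n-u_n\|\to0,$$

and Lemma 2.3 applies.

**Step 4** *Let $J$ be an infinite set of indices. Then $\{u_n\}_{n\in J}$ converges weakly to a point of $\Omega$ in each of the following cases:*

(I) *$\|x_n-u_n\|/r_n\to0$ along $J$;*

(II) *$G$ is angle-bounded and, for some $p\in\Omega$, $g_n^2+\phi_n\to0$ along $J$.*

Let $y\in C$. By (1.2) and (A2),

$$\Phi(y,u_n)\le-\Phi(u_n,y)\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle+\langle Ax_n-Au_n,y-u_n\rangle.\tag{3.4}$$

In case (I) the right side tends to $0$ along $J$.

In case (II), apply angle-boundedness to the triple $(u_n,p,y)$. Together with (2.1) and $\Phi(p,y)\ge0$, this gives

$$G(y,u_n)\le-G(u_n,p)-G(p,y)+\gamma\phi_n\le(1+\gamma)\phi_n+\langle Ap,y-u_n\rangle.$$

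By monotonicity of $A$,

$$\Phi(y,u_n)\le(1+\gamma)\phi_n+\langle Ap-Au_n,y-u_n\rangle,$$

and again the right side tends to $0$ along $J$.

The function $\Phi(y,\cdot)$ is weakly lower semicontinuous. By Lemma 2.4 and Step 3, every weak cluster point along $J$ lies in $\Omega$. If $p',p''$ are two such points, then $\langle x_n,p'-p''\rangle$ converges by Step 2, which forces $p'=p''$.

**Step 5** *Proof of* (1).

In case (b), the set $J=\{n:r_n\ge c\}$ is infinite and satisfies (I). In case (a), divide the indices into consecutive blocks on each of which $1\le\sum r_n\le1+\sup r_n$. From each block choose an index minimizing $g_n^2+\phi_n$. Since $\sum r_n(g_n^2+\phi_n)<\infty$, the chosen indices form a set $J$ satisfying (II).

Let $m(n)$ be the least element of $J$ that is at least $n$. In both cases there is a constant $\tau$ with

$$\sum_{n\le l<m(n)}r_l\le\tau\quad\text{for all }n.\tag{3.5}$$

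From now on $p\in\Omega$ is the weak limit along $J$. Let $u_{n_j}\rightharpoonup w$, so that $w\in F$. We must show that $w=p$. Put $m_j=m(n_j)$. We may assume $m_j>n_j$ for all $j$.

Fix $y\in F$ and put $t_n=\beta_nr_n$. We have

$$2\langle y-u_n,u_n-x_n\rangle\le\|x_n-y\|^2-\|u_n-y\|^2,$$

$$\|x_{n+1}-y\|^2\le\alpha_n\|x_n-y\|^2+\beta_n\|u_n-y\|^2+O(\delta_n).$$

Combining these with (3.4) and expanding the squares about $p$ gives

$$\langle x_{n+1}-x_n,y-p\rangle\ge t_n\Phi(y,u_n)+\tfrac12(E_{n+1}-E_n)-o(t_n)-O(\delta_n).\tag{3.6}$$

Let $U_j:[0,\infty)\to C$ take the values $u_{n_j},\dots,u_{m_j-1}$ on consecutive left-closed intervals of lengths $t_{n_j},\dots,t_{m_j-1}$, and the value $p$ afterwards. By (3.5), $U_j=p$ on $[\tau,\infty)$. We claim that there are numbers $\varepsilon_j(y)\to0$ such that

$$\langle U_j(t')-U_j(t),y-p\rangle\ge\int_t^{t'}\Phi(y,U_j(\sigma))\,d\sigma-\varepsilon_j(y)\qquad(0\le t\le t').\tag{3.7}$$

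To see this, multiply (3.6) by the fraction of the $n$th interval covered by $[t,t']$, and sum over $n_j\le n<m_j$. At most two fractions lie strictly between $0$ and $1$. Since $x_{n+1}-x_n\to0$ and $E_{n+1}-E_n\to0$, the differences telescope up to an error that tends to $0$ uniformly in $t,t'$. The terms involving $E_n$, $o(t_n)$ and $O(\delta_n)$ are uniformly small, by Step 2 and (3.5). We may replace $x_n$ by $u_n$ at the endpoints. Finally, the part of $[t,t']$ lying in the last, unbounded interval is covered by $\langle x_{m_j}-p,y-p\rangle\to0$ and $\Phi(y,p)\le0$. This proves (3.7).

Pass to a subsequence along which $U_j-p$ converges weakly in $L^2(0,\infty;H)$, say to $U-p$. Fix $\ell>0$ and put

$$W_j(t)=\frac1\ell\int_t^{t+\ell}U_j,\qquad W(t)=\frac1\ell\int_t^{t+\ell}U.$$

Then $W_j(t)\rightharpoonup W(t)$ for each $t$, and $W$ is Lipschitzian. By Step 3, $\limsup_n\langle u_n,v\rangle\le\sup_{y\in F}\langle y,v\rangle$ for every $v\in H$. Since $F$ is closed and convex and contains $p$, separation gives $W(t)\in F$.

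Average (3.7) over the intervals $[t+\sigma,t+\eta+\sigma]$, $0\le\sigma\le\ell$. Jensen's inequality and weak lower semicontinuity give, for all $y\in F$, $t\ge0$ and $\eta>0$,

$$\langle W(t+\eta)-W(t),y-p\rangle\ge\eta\,\Phi\Big(y,\frac1\eta\int_t^{t+\eta}W\Big).$$

At a point where $W$ is differentiable, take $y=W(t)$, divide by $\eta$ and let $\eta\downarrow0$. By (A1) and (A4), $\langle W'(t),W(t)-p\rangle\ge0$. So $\|W-p\|$ is nondecreasing. It vanishes on $[\tau,\infty)$, and therefore $W(0)=p$.

By (A4), $\Phi(w,\cdot)$ is bounded below on the bounded set $\{p\}\cup\{u_n\}$, say by $-K_1\le0$. In (3.7) take $y=w$ and $t=0$, and average over $t'\in[0,\ell]$:

$$\langle W_j(0)-u_{n_j},w-p\rangle\ge-K_1\ell-\varepsilon_j(w).$$

Letting $j\to\infty$ gives $\|w-p\|^2\le K_1\ell$. As $\ell$ is arbitrary, $w=p$. Thus $u_n\rightharpoonup p$ and $x_n\rightharpoonup p$.

**Step 6** *Proof of* (2).

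Necessity is clear. Conversely, suppose that $\|x_{n_j}-p_j\|\to0$ with $p_j\in\Omega$ and $n_j\to\infty$. The points $p_j$ are bounded, and $g_n$ is the same for all of them. By (2.3) and Step 1, there is a single nonnegative summable sequence $\{\epsilon_n\}$ with

$$\|x_{n+1}-p_j\|^2\le\|x_n-p_j\|^2+\epsilon_n\quad\text{for all }n,j.$$

Hence $\sup_{n\ge n_j}\|x_n-p_j\|\to0$. So $\{x_n\}$ is a Cauchy sequence, and its limit lies in the closed set $\Omega$. By (3.3), $\{u_n\}$ has the same limit. ∎

**Theorem 3.2** *Consider a problem in which some $T_l$ is semicompact, and assume* (i) *and* (iv). *Suppose that $\sum r_n^2=\infty$, or that $G$ is angle-bounded and $\sum r_n=\infty$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the same point of $\Omega$.*

**Proof** In the first case (3.3) gives $\liminf\|x_n-u_n\|/r_n=0$. In the second case $\liminf(g_n^2+\phi_n)=0$. By Step 4, a subsequence of $\{u_n\}$ converges weakly to some $p\in\Omega$. By Step 3 and semicompactness, a further subsequence converges strongly. Step 2 then gives $x_n\to p$ and $u_n\to p$. ∎

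We turn to the upper end of (1.3). Call a pair of sequences $\{\alpha_n\}$, $\{r_n\}$ *universal* if, for every problem, $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $\Omega$. Recall that the number $N$ is part of the problem.

**Theorem 3.3** *Let $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$ have period $P$. They are universal if and only if $r_n\not\equiv2\alpha$ and the form*

$$Q_P(\xi)=\sum_{n=1}^P\big[\omega_n(\xi_{n+1}-\xi_n)^2+q_n\xi_n^2\big],\qquad\xi_{P+1}=\xi_1,$$

*is positive semidefinite on $\mathbb R^P$. If this condition fails, convergence to a point of $\Omega$ already fails for a problem in $\mathbb R^2$ with $G=0$, $\lambda_n\equiv0$ and $N=P$ nonexpansive mappings.*

**Proof** We identify vectors of $\mathbb R^P$ with periodic sequences.

**Step 1** *Necessity.*

It suffices to find a $P$-periodic solution of (2.5) whose first coordinates are not all zero. The mappings of Lemma 2.6 are idempotent, so such a solution is an orbit of (1.2). It cannot converge to a point of $\{0\}\times\mathbb R$.

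If $r_n\equiv2\alpha$, take $x_n\equiv(1,0)$. If $Q_P(\xi)<0$, choose a periodic sequence $\{c_n\}$ with

$$c_{n+1}-c_n+\omega_n(\xi_{n+1}-\xi_n)^2+q_n\xi_n^2=Q_P(\xi)/P,$$

and put $x_n=\big(\varepsilon\xi_n,\sqrt{1+\varepsilon^2(c_n-\xi_n^2)}\big)$. The left side of (2.5) minus the right side equals $\varepsilon^2Q_P(\xi)/P+O(\varepsilon^4)$. This is negative for small $\varepsilon>0$.

**Step 2** *Sufficiency when $Q_P$ is positive definite.*

Given a finitely supported $\xi$ with $\xi_1=0$, put $\bar\xi_i=\big(\sum_{n\equiv i\ (\mathrm{mod}\ P)}\xi_n^2\big)^{1/2}$. By the triangle inequality in $\ell^2$,

$$(\bar\xi_{i+1}-\bar\xi_i)^2\le\sum_{n\equiv i\ (\mathrm{mod}\ P)}(\xi_{n+1}-\xi_n)^2.$$

Hence $Q(\xi)\ge Q_P(\bar\xi)\ge\kappa'\sum\xi_n^2$, where $\kappa'>0$ is the least eigenvalue of $Q_P$. So (iv) holds, and case (b) of Theorem 3.1 applies.

**Step 3** *Sufficiency when $Q_P$ is positive semidefinite and singular.*

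Choose $\psi\ne0$ with $Q_P(\psi)=0$. Since $Q_P(|\psi|)\le Q_P(\psi)$, we may take $\psi\ge0$. As a minimizer, $\psi$ satisfies

$$\omega_n(\psi_{n+1}-\psi_n)=\omega_{n-1}(\psi_n-\psi_{n-1})+q_n\psi_n.\tag{3.8}$$

If one entry vanished, so would its neighbours. Hence $\psi>0$. Define a periodic sequence by $\rho_{n+1}=1+\omega_n(\psi_{n+1}-\psi_n)/\psi_{n+1}$. This definition and (3.8) can be rewritten as

$$\psi_{n+1}=\alpha_n\psi_n+\beta_n\rho_{n+1}\psi_{n+1},\qquad \rho_n\psi_n=\alpha_n\rho_{n+1}\psi_{n+1}+\beta_n(1-s_n)^2\psi_n.\tag{3.9}$$

Not all $s_n$ equal $1$, since $Q_P$ is singular. Iterating the second equation therefore shows that $\rho_n>0$ for all $n$.

The sequence $\rho_n\psi_n^2$ is not constant. Otherwise, scale $\psi$ so that the constant is $1$. The first equation in (3.9) becomes $\psi_{n+1}=\alpha_n\psi_n+\beta_n/\psi_{n+1}$. Taking $\psi_{n+1}$ maximal, and then minimal, gives $\psi\equiv1$. By (3.8), $q_n\equiv0$, which is the excluded case $r_n\equiv2\alpha$.

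Fix $p\in\Omega$ and put $\chi_n=g_n/\psi_n$. Expanding and using (3.8) gives Jacobi's identity

$$\omega_n(g_{n+1}-g_n)^2+q_ng_n^2=\omega_n\psi_n\psi_{n+1}(\chi_{n+1}-\chi_n)^2+(\rho_{n+1}-1)g_{n+1}^2-(\rho_n-1)g_n^2.$$

Let $V_n=E_n+(\rho_n-1)g_n^2$. By (2.2), $V_n\ge\min\{1,\rho_n\}E_n$. By (2.2) and (2.3),

$$V_{n+1}+\omega_n\psi_n\psi_{n+1}(\chi_{n+1}-\chi_n)^2+\omega_n\|b_{n+1}-b_n\|^2+\beta_nD_n\le V_n+K\delta_n(1+E_n).$$

Lemma 2.2 shows that $V_n$ converges and that $E_n$ is bounded. It also shows that $\chi_{n+1}-\chi_n$, $b_{n+1}-b_n$, $z_n$ and $\langle a_n,b_n\rangle$ tend to $0$. Since

$$V_n=\rho_n\psi_n^2\chi_n^2+\|b_n\|^2+2\langle a_n,b_n\rangle,$$

we conclude that $(\rho_{n+1}\psi_{n+1}^2-\rho_n\psi_n^2)\chi_n^2\to0$. So $\chi_n\to0$ along one residue class modulo $P$, and hence along all of them.

Thus $g_n\to0$, $\lim E_n$ exists, and $x_n-u_n\to0$. By (2.3), also $x_{n+1}-x_n\to0$. These are the only facts used in Step 3 and in case (I) of Step 4 of Theorem 3.1. Taking $J$ to be the set of all indices finishes the proof. ∎

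**Corollary 3.1** *Let $\alpha_n\equiv\theta\in(0,1)$, $P\ge2$ and $R>0$. Let $r_n=R$ if $P$ divides $n$, and $r_n=\alpha$ otherwise. These parameters are universal if and only if*

$$R\le\alpha\left(1+\sqrt{\frac{(1+\theta)(1-\theta^P)}{(1-\theta)(1+\theta^P)}}\,\right).$$

**Proof** With $\beta=1-\theta$ and $\omega=\theta/\beta$,

$$Q_P(\xi)=\sum_{n=1}^P\big[\omega(\xi_{n+1}-\xi_n)^2+\beta\xi_n^2\big]-\beta(R/\alpha-1)^2\xi_P^2.$$

Subject to $\xi_0=\xi_P=1$, the sum is minimized by $\xi_n=(\theta^n+\theta^{P-n})/(1+\theta^P)$, $0\le n\le P$, which solves its Euler equations. Summation by parts gives the minimum

$$2\omega(1-\xi_1)+\beta=\frac{(1+\theta)(1-\theta^P)}{1+\theta^P}.$$

So $Q_P\ge0$ exactly when $\beta(R/\alpha-1)^2$ is at most this number. The number is at least $\beta$, so only the upper bound on $R$ is a restriction. ∎

For $\theta=1/2$ and $P=2$ the bound is $(1+3/\sqrt5)\alpha$. As $\theta\to1$ it tends to $(1+\sqrt P)\alpha$, so the admissible long steps can be arbitrarily long.

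Without periodicity, (iv) is exact in the following uniform sense.

**Theorem 3.4** *Assume* (i) *and $0<\inf r_n\le\sup r_n<\infty$. Then* (iv) *holds if and only if there is a constant $M$ such that*

$$\sum_n\|x_n-u_n\|^2\le M\,d(x_1,\Omega)^2$$

*for every problem with nonexpansive $T_i$ and $\lambda_n\equiv0$.*

**Proof** Assume (iv). Here we may take $\delta_n=0$, so $E_{n+1}\le(1+|q_n|)E_n$ by (2.3). Together with (3.2), this bounds $\sum r_ng_n^2$ by a multiple of $E_1$. Summing (2.3) then bounds $\sum D_n$, and hence $\sum\|x_n-u_n\|^2$, in the same way. The constants depend only on $\alpha$, $\{\alpha_n\}$ and $\{r_n\}$. Take the infimum over $p\in\Omega$.

Suppose that (iv) fails. Choose finitely supported unit vectors $\xi^{(m)}\in\ell^2$ with $Q(\xi^{(m)})\le1/m$, whose supports are successive and separated by at least two zeros. Put

$$\xi=\varepsilon\sum_mm^{-1/2}\xi^{(m)},\qquad c_n=\omega_n(\xi_{n+1}-\xi_n)^2+q_n\xi_n^2.$$

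Then $|\xi_n|\le\varepsilon$, $\sum\xi_n^2=\infty$ and $\sum\xi_n^4\le2\varepsilon^4$. There is $K_2$, independent of $\varepsilon$, with $|c_n|\le K_2(\xi_n^2+\xi_{n+1}^2)$. Separating the complete blocks from the last incomplete one, we see that all partial sums of $\sum c_n$ are at most $(2+2K_2)\varepsilon^2$.

Let $K_3=2(K_2+2)^2\sup\omega_n$. Define $x_n=(\xi_n,\zeta_n)$ by

$$\|x_n\|^2=1-\sum_{l<n}\big[c_l+K_3(\xi_l^4+\xi_{l+1}^4)\big].$$

For small $\varepsilon$ this is possible with all $\zeta_n\ge1/2$, and $K_3\varepsilon^2\le1$. Then

$$|\zeta_{n+1}-\zeta_n|\le|\zeta_{n+1}^2-\zeta_n^2|\le(K_2+2)(\xi_n^2+\xi_{n+1}^2).$$

Hence $\omega_n(\zeta_{n+1}-\zeta_n)^2\le K_3(\xi_n^4+\xi_{n+1}^4)$, and (2.5) holds for all $n$. For each $N$, Lemma 2.6 provides a problem with $d(x_1,\Omega)\le1$ and

$$\sum_{n\le N}\|x_n-u_n\|^2=\sum_{n\le N}s_n^2\xi_n^2.$$

These sums are unbounded in $N$, so no constant $M$ exists. ∎

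Finally we examine the hypotheses used for small steps.

**Theorem 3.5** *In each of the following cases there is a problem with $A=0$ and $f=0$ for which $\{x_n\}$ does not converge weakly to a point of $\Omega$.*

(1) *Condition* (i) *holds and $\sum r_n<\infty$. One can take $H=\mathbb R$ and $G$ angle-bounded.*

(2) *Condition* (i) *holds and $\sum r_n^2<\infty$. One can take $H=\mathbb R^2$, so that all mappings are semicompact.*

(3) *$\{r_n\}$ is any nonincreasing sequence tending to $0$, and $\{\alpha_n\}\subset[5/8,7/8]$ is chosen suitably. One can take $C=H$, four linear nonexpansive mappings, and $G(x,y)=\langle Bx,y-x\rangle$ with $B$ bounded, linear and skew-adjoint.*

**Proof** Parts (1) and (2) are the usual examples for the proximal point method, with $C=H$ and all $T_i=I$. In both, $\Omega=\{0\}$.

For (1), take $G(x,y)=|y|-|x|$ and $x_1>\sum r_n$, and note that $|x_{n+1}-x_n|\le r_n$.

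For (2), take $G(x,y)=\langle Bx,y-x\rangle$ with $B$ the rotation through a right angle, and $x_1\ne0$. Then

$$\|x_{n+1}\|^2=\frac{1+\alpha_n^2r_n^2}{1+r_n^2}\,\|x_n\|^2,$$

so the norms have a positive limit.

For (3) we may assume, by (2), that $\sum r_n^2=\infty$. We call the steps $4k-3,\dots,4k$ the *$k$th sweep*. The orbit will travel along an orthonormal sequence, and will occasionally pause to make a full turn through one fixed direction.

**Step 1** *The timetable.*

For $\nu$ a power of $2$, the indices with $\nu^{-2}/4<r_n\le\nu^{-2}$ are consecutive. Let $N_\nu$ be their number. Since $\sum_\nu N_\nu\nu^{-4}=\infty$, the ratios $N_\nu/\nu^3$ are unbounded. So for arbitrarily large $\nu$ there are $3\nu^3$ consecutive sweeps consisting of such indices.

Choose such numbers $\nu_m$ with $\nu_1\ge8$ and $\nu_{m+1}\ge\nu_m^2$. One more growth condition is imposed below. Let the *pause* $Z_m$ be the middle third of the corresponding $3\nu_m^3$ sweeps.

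Let $I_1$ consist of the $\nu_1^2$ sweeps just before $Z_1$. Divide the gap between $Z_m$ and $Z_{m+1}$ into intervals of lengths

$$\nu_m^2,\ 2\nu_m^2,\ 4\nu_m^2,\ \dots,\ \Lambda,\ \Lambda,\ \dots,\ 2\nu_{m+1}^2,\ \nu_{m+1}^2,$$

where $\Lambda$ is the largest power of $2$ for which they fit. The gap contains at least $\nu_{m+1}^3$ sweeps, so $\Lambda\ge16\nu_{m+1}^2$. Fewer than $4\Lambda$ sweeps remain, and we add them to one of the two middle intervals.

List all these intervals in order as $I_1,I_2,\dots$. Let $L_j$ be the length of $I_j$ and $k_j$ its first sweep. Let $I_{j_m}$ be the interval just before $Z_m$. By construction,

$$\tfrac1{10}\le L_{j+1}/L_j\le10,\qquad k_j\le k_{j+1}\le22k_j,\qquad\sum_jL_j^{-1/2}<\infty.\tag{3.10}$$

Put $\theta_j=2\pi/(k_jL_j)$. The numbers $\theta_{j_m}$ and $\theta_{j_m+1}$ are determined by $Z_m$. We can therefore choose the $\nu_m$ inductively so large that

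$$\exp(-\nu_m^3\theta_j^2)\le\nu_m^{-2}\quad\text{for }j\in\{j_{m'},j_{m'}+1\},\ m'<m.\tag{3.11}$$

**Step 2** *The problem.*

Let $H$ have the orthonormal basis $e_*,e_0,e_1,\dots$. Let $\Pi_j$ be the plane spanned by $e_{j-1},e_j$, oriented in this order.

- On $\Pi_j$ with $j$ odd, $T_1$ and $T_2$ are $\exp(-\theta_j^2)$ times the rotations through $\theta_j$ and $-\theta_j$. Both fix $e_*$.
- $T_3$ and $T_4$ are defined in the same way with $j$ even. Both fix $e_*$ and $e_0$.

Let $X_i$ be the generator of the rotational part of $T_i$. Thus $X_1e_{j-1}=\theta_je_j$ and $X_1e_j=-\theta_je_{j-1}$ for odd $j$, and $X_3$ acts in the same way for even $j$. Also $X_2=-X_1$ and $X_4=-X_3$.

Define $\varepsilon_m$ by $\frac14\varepsilon_m\sum r_n=2\pi$, where the sum runs over the steps of $Z_m$. Then $\varepsilon_m\le8\pi/\nu_m$. Put

$$d=\sum_m\varepsilon_me_{j_m},\qquad Bx=\langle x,e_*\rangle d-\langle x,d\rangle e_*.$$

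Then $B$ is skew-adjoint and $0\in\Omega$.

In a sweep $k\in I_j$, give the two mappings that rotate $\Pi_j$ the weights $\beta_n=\frac14+\frac{k_j}{8k}$ and $\beta_n=\frac14-\frac{k_j}{8k}$, in this order. All other $\beta_n$ equal $\frac14$. The iteration is

$$x_{n+1}=M_nx_n,\qquad M_n=\alpha_nI+\beta_nT_{i(n)}^{k(n)}(I+r_nB)^{-1}.$$

Each $M_n$ has norm at most $1$, and is invertible because $\alpha_n>\beta_n$. Let $M^{(k)}=M_{4k}\cdots M_{4k-3}$. Telescoping twice gives

$$\Big\|M^{(k)}x-x-\sum_n(M_n-I)x\Big\|\le\sum_{n<n'}\|(M_{n'}-I)(M_n-I)x\|,\tag{3.12}$$

where $n,n'$ run over the steps of sweep $k$.

**Step 3** *An approximate orbit.*

For $k\in I_j$ put

$$\hat x_k=\cos\varphi\;e_{j-1}+\sin\varphi\;e_j,\qquad\varphi=\frac{\pi(k-k_j)}{2L_j}.$$

For $k\in Z_m$ put $\hat x_k=\cos\varphi\;e_{j_m}+\sin\varphi\;e_*$, where $\varphi=\frac14\varepsilon_m\sum r_n$ and the sum runs over the steps of $Z_m$ before sweep $k$. Each formula, continued for one more sweep, gives the first vector of the next interval or pause. We claim that

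$$\sum_{k\ge k_1}\|M^{(k)}\hat x_k-\hat x_{k+1}\|<\infty.\tag{3.13}$$

It suffices to consider large $j$ and $m$. The implied constants below are absolute.

Let $k\in I_j$ and $L=L_j$. By (3.10), $k\theta_l=O(1/L)$ for $|l-j|\le3$. Hence, for $|l-j|\le2$,

$$T_i^ke_l=e_l+kX_ie_l+O(L^{-2}),\qquad\|kX_ie_l\|=O(1/L).\tag{3.14}$$

For these $l$ we have $Be_l=0$ unless $l=j_m$ for some $m$. In that case $L$ is comparable to $\nu_m^2$ and $r_n\le\nu_m^{-2}$ on $I_j$, so that

$$\|(I+r_nB)^{-1}e_l-e_l\|\le r_n\varepsilon_m=O(L^{-3/2}).$$

Thus $(M_n-I)e_l=\beta_nkX_{i(n)}e_l+O(L^{-3/2})$ for $|l-j|\le2$. Since $X_i\hat x_k$ lies in the span of $e_{j-2},\dots,e_{j+1}$, the right side of (3.12) at $x=\hat x_k$ is $O(L^{-3/2})$. By the choice of weights, $\sum_n\beta_nkX_{i(n)}$ acts on $\Pi_j$ as the generator of the rotation through $k_j\theta_j/4=\pi/(2L)$. So the terms of (3.13) with $k\in I_j$ are $O(L_j^{-3/2})$, and their sum is $O(L_j^{-1/2})$.

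Now let $k\in Z_m$, $j=j_m$ and $\nu=\nu_m$. Then (3.14) holds with $L=\nu^2$, and $(I+r_nB)^{-1}=I-r_nB+O(\nu^{-4})$. Moreover,

$$T_i^kd=\varepsilon_me_j+O(\nu^{-2}).$$

Here the earlier terms of $d$ are controlled by (3.11), since $k\ge\nu^3$, and the later terms by $\nu_{m+1}\ge\nu^2$. Consequently,

$$(M_n-I)e_j=\tfrac14\big(kX_{i(n)}e_j+r_n\varepsilon_me_*\big)+O(\nu^{-4}),\qquad (M_n-I)e_*=-\tfrac14r_n\varepsilon_me_j+O(\nu^{-4}).$$

Also $M_n-I$ is $O(\nu^{-2})$ on the span of $e_*,e_{j-1},e_j,e_{j+1}$. So the right side of (3.12) at $x=\hat x_k$ is $O(\nu^{-4})$. Since $X_1+\dots+X_4=0$, the first-order terms add up to the generator of the rotation that takes $\hat x_k$ to $\hat x_{k+1}$, whose angle is $O(\nu^{-3})$. So the terms of (3.13) with $k\in Z_m$ are $O(\nu^{-4})$, and their sum is $O(1/\nu_m)$. Together with (3.10), this proves (3.13).

**Step 4** *Conclusion.*

Choose $k_*$ so that the tail of (3.13) from $k_*$ on is less than $1/4$. By invertibility, there is $x_1$ with $x_{4k_*-3}=\hat x_{k_*}$. Since $\|M^{(k)}\|\le1$, we get $\|x_{4k-3}-\hat x_k\|<1/4$ for all $k\ge k_*$. But $\langle\hat x_k,e_*\rangle$ vanishes on every $I_j$ and has upper limit $1$. Hence $\langle x_n,e_*\rangle$ diverges. ∎

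**Remark 3.1** Suppose that $\limsup r_n<2\alpha$, and ask for weak convergence to a point of $\Omega$ for all weights satisfying (i). Theorems 3.1, 3.2 and 3.5 give the following exact conditions.

| Class of problems | Necessary and sufficient condition |
|---|---|
| $G$ angle-bounded | $\sum r_n=\infty$ |
| some $T_l$ semicompact | $\sum r_n^2=\infty$ |
| all problems, with $\{r_n\}$ nonincreasing | $\inf r_n>0$ |

We do not characterize the universal parameters among all nonperiodic sequences. The counterexample in Theorem 3.3 uses $N=P$ mappings, so the admissible range may be larger for other fixed values of $N$. The weights in Theorem 3.5(3) depend on $\{r_n\}$, and that result makes no assertion about constant weights.
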